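# A Short Proof of Strong Consistency for Divergence Estimation on Data-Dependent Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained proof of the theorem of Silva and Narayanan on the strong consistency of histogram estimates of the information divergence. After adding one, the estimate and its population counterpart become sums of positive terms, one for each cell. A single deviation bound, proved here in full, shows that corresponding terms have ratio tending to one. The argument needs no total variation bound, no condition on the number of cells and no smoothing. As a by-product, statistically equivalent blocks and median trees give consistent estimates whenever the minimum cell size $k_n$ satisfies $k_n/\log n\to\infty$ and $k_n/n\to0$.

*Key words:* Information divergence, data-dependent partitions, strong consistency, relative deviations, statistically equivalent blocks, median trees.

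## 1. Introduction

For probability measures $P$ and $Q$ on a measurable space $(\mathcal X,\mathcal S)$, the information divergence is

$$D(P\|Q)=\sup_\pi D_\pi(P\|Q),\qquad D_\pi(P\|Q)=\sum_{A\in\pi}P(A)\log\frac{P(A)}{Q(A)}, \tag{1}$$

where $\pi$ ranges over finite measurable partitions. Logarithms are natural, $0\log(0/v)=0$ for $v\ge0$, and $u\log(u/0)=\infty$ for $u>0$. When only samples are available, (1) suggests choosing a partition from the data and replacing probabilities by frequencies.

Wang et al. (2005) studied this procedure for statistically equivalent intervals of the line. Silva and Narayanan (2010, Theorem 4) proved strong consistency for general spaces and partition schemes, with both sample sizes growing together. Later, Luo and Mehrotra (2018) obtained rates for $\phi$-divergences on statistically equivalent blocks, assuming Lipschitz densities, a bounded density ratio and a tail condition. These last two works rely on the total variation inequality of Lugosi and Nobel (1996) for families of partitions.

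The original proof of the general theorem is the only one we know. It splits the divergence into an entropy and a cross-entropy. Each part is controlled by a total variation bound, multiplied by a growing logarithmic factor, together with a bound on the ratios of true to empirical cell probabilities. The smoothing of Barron et al. (1992) keeps the logarithms under control, and its rate has to be balanced against the complexity of the partitions.

We keep the idea of cellwise ratios from that proof and show that ratios alone suffice. The starting point is the identity

$$1+D_\pi(P\|Q)=\sum_{A\in\pi}Q(A)\,F\!\left(\frac{P(A)}{Q(A)}\right),\qquad F(t)=1+t\log t\ \ge\ 1-e^{-1}, \tag{2}$$

valid when all cells have positive $Q$-measure. Since the terms are positive, a small relative error in each gives a small relative error in the sum, however many terms there are. Moreover, a term has small relative error as soon as $Q(A)$ and $(P+Q)(A)$ do. We never need a small relative error in $P(A)$, which may be tiny or zero, and so smoothing plays no role.

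Sections 2 and 3 introduce the notation, the deviation bound and the estimate. Section 4 treats the approximation error, and Section 5 proves the theorem. With Appendix A, this is the complete proof. It uses only the Jensen, Markov and log-sum inequalities and the Borel–Cantelli lemma. Section 6 and Appendix B give an application that is not needed for the theorem.

## 2. Preliminaries

### 2.1. Partition Schemes

A *partition scheme* $\Pi=\{\pi_1,\pi_2,\dots\}$ consists of rules $\pi_n$ that assign a finite measurable partition of $\mathcal X$ to each $y_1^n\in\mathcal X^n$. Let $\mathcal A_n=\{\pi_n(y_1^n):y_1^n\in\mathcal X^n\}$, and let $\mathcal C_n$ be the class of all cells of these partitions. As is customary, and as is implicit in Silva and Narayanan (2010), suprema over classes of cells are taken to be measurable.

### 2.2. Complexity Notions for Partitions

Write $\mathcal M(\mathcal A_n)=\sup_{\pi\in\mathcal A_n}|\pi|$. The *growth function* $\Delta_n^*(\mathcal A_n)$ is the largest number of different partitions that members of $\mathcal A_n$ induce on a set $\{x_1,\dots,x_n\}$. The *shatter coefficient* $S_n(\mathcal C)$ of a class $\mathcal C\subset\mathcal S$ is the largest number of different subsets that members of $\mathcal C$ cut out of such a set. An induced partition has at most $n$ nonempty members, so

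$$S_n(\mathcal C_n)\le(n+1)\,\Delta_n^*(\mathcal A_n). \tag{3}$$

### 2.3. A Relative Deviation Inequality

**LEMMA 1.** *Let $\mu_n$ be the empirical measure of $n$ i.i.d. observations with law $\mu$, and let $\mathcal C\subset\mathcal S$. For all $\epsilon,k>0$,*

$$\mathbb P\left(\sup_{A\in\mathcal C}\frac{|\mu_n(A)-\mu(A)|}{\mu_n(A)+\mu(A)+k/n}>\epsilon\right)\le 2\,S_n(\mathcal C)^2\,e^{-2\epsilon^2k}.$$

*(Proof in Appendix A.)*

Neither this type of inequality nor its method of proof is new. The normalization is that of Pollard (1995) and Haussler (1992). The proof is the symmetrization of Vapnik and Chervonenkis (1971) applied to an exponential moment, as in Catoni (2004, Lemma 2.2 and Section 4). See also Liang et al. (2015) and Portier (2026).

### 2.4. Asymptotic Relationships

We write $x_n\sim y_n$ if both sequences are eventually positive and $x_n/y_n\to1$. For $x_n>0$ and $y_n\ge0$,

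$$|x_n-y_n|\le\eta_n(x_n+y_n)\ \text{ with }\ \eta_n\to0\quad\Longrightarrow\quad x_n\sim y_n. \tag{4}$$

Indeed, once $\eta_n<1$, the ratio $y_n/x_n$ lies between $(1-\eta_n)/(1+\eta_n)$ and its reciprocal.

## 3. The Data-Driven Estimator

Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and let $Y_1,Y_2,\dots$ be i.i.d. with law $Q$. The two sequences need not be independent of each other. Let $P_n$ and $Q_n$ be the empirical measures of their first $n$ terms, and abbreviate $\pi_n(Y_1^n)$ to $\pi_n$. Given weights $a_n\in[0,1]$, the estimate of Silva and Narayanan is

$$\hat D_n=D_{\pi_n}(P_n^*\|Q_n),\qquad P_n^*=(1-a_n)P_n+a_nQ_n. \tag{5}$$

We compare it directly with $D_{\pi_n}(P\|Q)$.

## 4. Approximation Error Analysis

The following notion is from Silva and Narayanan (2010), who adapted it from Csiszár (1973).

**Definition 1.** *The scheme $\Pi$ is* simultaneously $(P,Q)$-approximating *if the following holds for every $\delta>0$ and every measurable partition $\{A_1,\dots,A_r\}$. There are partitions $\{A_{n,1},\dots,A_{n,r}\}$, whose members are unions of cells of $\pi_n$, such that almost surely*

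$$\limsup_{n\to\infty}\,\max_{i\le r}|\mu(A_{n,i})-\mu(A_i)|<\delta\qquad\text{for }\mu=P\text{ and }\mu=Q.$$

**THEOREM 1.** *If $\Pi$ is simultaneously $(P,Q)$-approximating, then $D_{\pi_n}(P\|Q)\to D(P\|Q)$ almost surely.*

This step is the classical argument, also used in the original proof.

*Proof:* The function $u\log(u/v)$ is lower semicontinuous on $[0,1]^2$. Away from the origin it is continuous with values in $(-\infty,\infty]$, and at the origin the bound $u\log(u/v)\ge u-v$ applies.

Fix $c<D(P\|Q)$ and a partition $\pi=\{A_1,\dots,A_r\}$ with $D_\pi(P\|Q)>c$. By lower semicontinuity, there is $\delta>0$ such that this strict inequality persists when each $P(A_i)$ and $Q(A_i)$ is changed by less than $\delta$. Let $\pi_n'$ be the partitions given by Definition 1. Almost surely, for all large $n$,

$$c<D_{\pi_n'}(P\|Q)\le D_{\pi_n}(P\|Q)\le D(P\|Q).$$

The middle step is the log-sum inequality, since $\pi_n$ refines $\pi_n'$. Now let $c$ increase to $D(P\|Q)$ along a sequence. □

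## 5. The Main Result

**THEOREM 2** (Silva and Narayanan, 2010, Theorem 4). *Let $D(P\|Q)<\infty$. Suppose that for some $l\in(0,1)$, $p\in(0,l/2)$, $\tau\in(0,l-2p]$ and some non-negative sequence $(k_n)$:*

**a)** *$n^{(1+l)/2}=O(k_n)$, $n^{-p}=O(a_n)$ and $a_n\to0$;*

**b)** *$\mathcal M(\mathcal A_n)=o(n^\tau)$;*

**c)** *$\log\Delta_n^*(\mathcal A_n)=o(n^\tau)$;*

**d)** *for every $n$ and every sample, $Q_n(A)\ge k_n/n$ for all $A\in\pi_n$;*

**e)** *$\Pi$ is simultaneously $(P,Q)$-approximating.*

*Then $\hat D_n\to D(P\|Q)$ almost surely.*

Since $\tau<l<(1+l)/2$, conditions **a)** and **c)** and inequality (3) give

$$\log\big(nS_n(\mathcal C_n)\big)\le2\log(n+1)+o(n^\tau)=o(k_n).$$

Theorem 2 is therefore a special case of the next statement.

**THEOREM 3.** *Let $P$ and $Q$ be arbitrary. Suppose that $a_n\to0$, that $\log(nS_n(\mathcal C_n))=o(k_n)$, and that almost surely $\min_{A\in\pi_n}Q_n(A)\ge k_n/n>0$ for all large $n$. Then*

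$$\frac{1+\hat D_n}{1+D_{\pi_n}(P\|Q)}\to1\quad\text{almost surely.} \tag{6}$$

*If $\Pi$ is also simultaneously $(P,Q)$-approximating, then $\hat D_n\to D(P\|Q)\in[0,\infty]$ almost surely.*

We need one property of the function $F$ in (2).

**LEMMA 2.** *If $s_n,t_n\ge0$ and $1+s_n\sim1+t_n$, then $F(s_n)\sim F(t_n)$.*

*Proof:* By passing to subsequences, it suffices to treat the case $t_n\to t\in[0,\infty]$. If $t<\infty$, then $s_n\to t$, and $F$ is continuous and positive at $t$. If $t=\infty$, then $s_n\sim t_n$, hence $\log s_n\sim\log t_n$, and $F(s_n)\sim s_n\log s_n\sim t_n\log t_n\sim F(t_n)$. □

*Proof of Theorem 3:* Take $\mathcal C=\mathcal C_n$ and $k=k_n$ in Lemma 1, and let $\epsilon_n$ be the larger of the two suprema for $\mu=P$ and $\mu=Q$. For fixed $\epsilon>0$ and large $n$ we have $\epsilon^2k_n\ge\log(nS_n(\mathcal C_n))$, so $\mathbb P(\epsilon_n>\epsilon)\le4/n^2$. By the Borel–Cantelli lemma, $\epsilon_n\to0$ almost surely. Fix a realization for which this convergence and the bound on the cell masses hold, and let $n$ be large.

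Choose any cells $A_n\in\pi_n$. Dropping the index $n$, write

$$u=P(A_n),\quad v=Q(A_n),\quad \hat u=P_n(A_n),\quad \hat v=Q_n(A_n),\quad u^*=P_n^*(A_n).$$

Since $k_n/n\le\hat v$, we have $|\hat u-u|\le\epsilon_n(\hat u+u+\hat v)$ and $|\hat v-v|\le\epsilon_n(2\hat v+v)$. Together with (5), this gives

$$\begin{aligned}
|\hat v-v|&\le2\epsilon_n(\hat v+v),\\
|(\hat u+\hat v)-(u+v)|&\le3\epsilon_n(\hat u+\hat v+u+v),\\
|(u^*+\hat v)-(\hat u+\hat v)|&\le a_n(\hat u+\hat v).
\end{aligned}$$

The first line shows that every cell of $\pi_n$ has positive $Q$-measure once $\epsilon_n<1/2$. By (4),

$$\hat v\sim v\qquad\text{and}\qquad u^*+\hat v\sim u+v. \tag{7}$$

Dividing, we get $1+u^*/\hat v\sim1+u/v$. Lemma 2 then yields

$$\hat v\,F(u^*/\hat v)\sim v\,F(u/v). \tag{8}$$

The cells $A_n$ were arbitrary, so we may take $A_n$ to be a cell for which the ratio of the two sides of (8) is farthest from $1$. Thus (8) holds uniformly over the cells of $\pi_n$. Both sides are positive, and by (2) their sums over the cells are $1+\hat D_n$ and $1+D_{\pi_n}(P\|Q)$. This proves (6). The last assertion follows from (6) and Theorem 1. □

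## 6. Applications

Let $\mathcal X=\mathbb R^d$, let $\lambda$ be Lebesgue measure, and suppose $Q\ll\lambda$. Almost surely the $Y_i$ then have no ties in any coordinate. Given integers $1\le k_n\le n$, consider two schemes that start from the single cell $\mathbb R^d$ and cut it according to $Y_1,\dots,Y_n$.

* *Statistically equivalent blocks* (Gessaman, 1970). Put $T_n=\lfloor(n/k_n)^{1/d}\rfloor$. In round $j=1,\dots,d$, cut each cell perpendicularly to axis $j$ into $T_n$ slabs whose sample counts differ by at most one.
* *Median tree.* In round $i=0,1,\dots$, cut each cell perpendicularly to axis $1+(i\bmod d)$, dividing its $m$ points into groups of $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. A cell is left uncut if $\lfloor m/2\rfloor\le k_n$.

**THEOREM 4.** *Suppose that $a_n\to0$, $k_n/\log n\to\infty$ and $k_n/n\to0$. For either scheme and all $P\ll Q\ll\lambda$, we have $\hat D_n\to D(P\|Q)$ almost surely. (Proof in Appendix B.)*

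For comparison, Theorems 5, 6 and 8 of Silva and Narayanan (2010) require $k_n$ of order $n^\beta$ with $2/3<\beta<1$, and polynomially decaying smoothing weights.

## 7. Final Remarks

The proof does not use condition **b)**, the lower bound on $a_n$, or the finiteness of $D(P\|Q)$. In particular, it covers the plain plug-in estimate, with $a_n=0$.

Relation (6) also gives a converse. Under its hypotheses, $\hat D_n$ is strongly consistent if and only if $D_{\pi_n}(P\|Q)\to D(P\|Q)$ almost surely. Consistency is then entirely a question of approximation.

## A. Proof of Lemma 1

*Proof:* Fix $t\in\{2\epsilon,-2\epsilon\}$ and define the linear function $g(x,y)=t(x-y)-\frac{t^2}{2}(x+y)$. For $x,y\in\{0,1\}$,

$$\tfrac12\big(e^{g(x,y)}+e^{g(y,x)}\big)=\cosh\big(t(x-y)\big)\,e^{-t^2(x+y)/2}\le1, \tag{9}$$

because $\cosh z\le e^{z^2/2}$ and $(x-y)^2\le x+y$.

Let $Z_1,\dots,Z_n$ be the sample. Let $Z_1',\dots,Z_n'$ be an independent copy, with empirical measure $\mu_n'$, and put

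$$W=\sup_{A\in\mathcal C}e^{ng(\mu_n(A),\mu_n'(A))}=\sup_{A\in\mathcal C}\prod_{i=1}^ne^{g(\mathbb I_A(Z_i),\,\mathbb I_A(Z_i'))}.$$

Exchanging $Z_i$ with $Z_i'$ for all $i$ in a given subset of $\{1,\dots,n\}$ does not change $\mathbb EW$. With the $2n$ points fixed, the sets in $\mathcal C$ produce at most $S_n(\mathcal C)^2$ pairs of indicator vectors $(x_1^n,y_1^n)$. Bound the supremum by the sum over these pairs. The average of $W$ over the $2^n$ exchanges is then at most

$$\sum_{(x_1^n,\,y_1^n)}\ \prod_{i=1}^n\tfrac12\big(e^{g(x_i,y_i)}+e^{g(y_i,x_i)}\big)\le S_n(\mathcal C)^2,$$

by (9). Hence $\mathbb EW\le S_n(\mathcal C)^2$.

Let $\mathbb E'$ denote integration over the copy. Jensen's inequality gives $e^{ng(\mu_n(A),\mu(A))}\le\mathbb E'W$ for every $A\in\mathcal C$. On the event in the lemma, for some $A$ and one of the two values of $t$,

$$ng(\mu_n(A),\mu(A))=2n\epsilon\Big(|\mu_n(A)-\mu(A)|-\epsilon\big(\mu_n(A)+\mu(A)\big)\Big)>2\epsilon^2k,$$

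and so $\mathbb E'W>e^{2\epsilon^2k}$. By Markov's inequality, this has probability at most $S_n(\mathcal C)^2e^{-2\epsilon^2k}$ for each value of $t$. □

## B. Proof of Theorem 4

We track average side lengths, following Devroye et al. (1996, Theorem 20.2) and Silva and Narayanan (2010). Relation (7) lets us average with respect to $Q_n$, which makes the calculation deterministic.

*Proof:* The cells are rectangles, so $S_n(\mathcal C_n)\le(n+1)^{2d}$. Each contains at least $k_n$ sample points; for the blocks, this is because $\lfloor n/T_n^d\rfloor\ge k_n$. By Theorem 3, it remains to verify Definition 1.

Let $G$ be the standard normal distribution function. The metric $\rho(x,y)=\sum_j|G(x_j)-G(y_j)|$ induces the usual topology on $\mathbb R^d$. For a rectangle $A$, let $w_j(A)$ be the standard normal probability of its $j$th side, so that $\operatorname{diam}_\rho(A)\le\sum_jw_j(A)$.

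Follow $L_j=\sum_AQ_n(A)w_j(A)$ through the construction. It starts at $1$, and no cut increases it. If a cell is cut perpendicularly to axis $j$, and each piece receives at most a fraction $\theta$ of its points, then its contribution to $L_j$ is multiplied by at most $\theta$.

For the blocks, round $j$ gives $L_j\le2/T_n\to0$. For the tree, we may take $\theta=2/3$. A cell of depth $i$ holds at least $\lfloor n/2^i\rfloor$ points and $n/k_n\to\infty$, so the number of initial rounds in which every cell is cut tends to infinity. Again $L_j\to0$ for each $j$.

Since (7) holds for any choice of cells, almost surely $Q(A)\le2Q_n(A)$ for all $A\in\pi_n$ and all large $n$. Therefore

$$\sum_{A\in\pi_n}Q(A)\operatorname{diam}_\rho(A)\to0\quad\text{almost surely.} \tag{10}$$

Now fix a Borel partition $\{A_1,\dots,A_r\}$ and $\delta>0$. By inner regularity, there are compact sets $K_i\subset A_i$ whose union $K$ satisfies $(P+Q)(K^c)<\delta$. Choose $\gamma>0$ such that points of different $K_i$ are at distance at least $\gamma$. Let $U_n$ be the union of the cells of diameter at least $\gamma$. By (10), $Q(U_n)\to0$ almost surely, and then $P(U_n)\to0$ because $P\ll Q$.

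Assign each cell to the first $i$ for which it meets $K_i$, or to $i=1$ if there is none. Let $A_{n,i}$ be the union of the cells assigned to $i$. A cell outside $U_n$ meets at most one $K_i$, so $A_i\,\triangle\,A_{n,i}\subset K^c\cup U_n$ for every $i$. This verifies Definition 1. □
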